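# Convex regularization adapts to intrinsic dimensionality of model smoothness only by overfitting

Claude

*Autonomous unpublished manuscript*

## Abstract

When the smoothness of a function is anisotropic in unknown directions, deep learning estimates it at a rate governed by the average smoothness, and linear estimators do not. We study whether this advantage persists against least squares with an *arbitrary convex regularizer* when the input distribution is unknown. This class contains the Lasso over any fixed dictionary, multiple kernel learning, and convex and mean-field neural networks. We prove that the convex hull argument, known for linear estimators, extends to the whole class once the fitted degrees of freedom are counted in the error. The regularization parameter may be data dependent. On the affine composition model of anisotropic Besov functions we determine the resulting optimal rate up to logarithms. For average smoothness above $1/2$, it tends to $n^{-1/2}$ as the input dimension grows. We then construct a convex regularizer that does attain the test error of deep learning, by fitting the noise, and prove that fitting the noise is unavoidable. For smooth targets in high dimension, such a regularizer needs nearly $n$ degrees of freedom, whereas deep learning needs only a small power of $n$.

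## 1 Introduction

Deep ReLU networks attain nearly minimax optimal rates on Hölder compositions (Schmidt-Hieber, 2020) and on Besov spaces (Suzuki, 2019). Suzuki and Nitanda (2021) studied targets $h(Ax+b)$, where the affine map is unknown and $h$ has smoothness $\beta_i$ in its $i$th coordinate. They obtained the rate $n^{-2\tilde\beta/(2\tilde\beta+1)}$ with $\tilde\beta=(\sum_i1/\beta_i)^{-1}$, in which the input dimension $d$ does not appear.

They also showed that linear estimators are slower. Their tool is the *convex hull argument* (Donoho and Johnstone, 1998; Hayakawa and Suzuki, 2020): a linear estimator has the same worst-case risk on a class as on its convex hull. This suggests that deep learning owes its advantage to non-convexity. A comparison with linear estimators cannot establish that, because convex optimization also produces nonlinear and adaptive estimators. With an orthogonal design, for example, the Lasso estimates sparse vectors much faster than their convex hull allows. The question is therefore whether *some* convex regularizer adapts to unknown directions of smoothness as deep learning does.

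We answer this question under the assumption on the inputs made in the upper bound of Suzuki and Nitanda, namely that they have an unknown bounded density. The answer depends on the degrees of freedom, which measure how much of the noise an estimator fits (Table 1).

**Table 1.** Worst-case rates on the affine composition model for $\tilde\beta>\max\{1/p,1/2\}$, up to logarithms. Here $\underline\beta=\min_i\beta_i$, and $s>0$, defined in Eq. (3), does not depend on $d$. The last row is for large $d$.

| Estimator | Estimation error | Degrees of freedom |
|---|---|---|
| Deep learning | $n^{-\frac{2\tilde\beta}{2\tilde\beta+1}}$ | at most $n^{\frac1{2\tilde\beta+1}}$ |
| Convex, optimal for error $+$ df$/n$ (Theorem 2) | at most $n^{-\frac{2s+d}{2s+2d}}$ | at most $n^{\frac d{2s+2d}}$ |
| Convex, as accurate as deep learning (Theorems 3, 4) | $n^{-\frac{2\tilde\beta}{2\tilde\beta+1}}$ | at least $n^{1-\frac1{2\tilde\beta+1}-\frac{4\underline\beta+2}{d}}$ |

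The paper makes three contributions.

- We prove a convex hull argument for all convex regularizers and general function classes.
- We determine the optimal rate of convex regularization on the affine composition model, and hence exactly when deep learning is polynomially better.
- We show that a convex regularizer can beat this rate in test error by overfitting, and only by overfitting. For smooth targets in high dimension, the best product of the error and the degrees of freedom per sample is close to $1/n$.

## 2 Problem setting and the model

We observe $n$ independent pairs
$$y_i=f(x_i)+\xi_i,\qquad x_i\sim P,\quad \xi_i\sim N(0,1),$$
where the noise is independent of the inputs, $x_i\in\Omega=[0,1]^d$ and $d\ge2$. Fix $R\ge2$. Let $\mathcal P_R$ be the set of distributions on $\Omega$ with density at most $R$, and let $U$ be the uniform distribution.

We write $\|\cdot\|_P$ for the $L^2(P)$ norm. The symbols $\langle\cdot,\cdot\rangle_X$ and $|\cdot|_X$ denote the Euclidean inner product and norm on $\mathbb R^n$, where a function $g$ stands for $(g(x_i))_i$. We put $\mathrm{RSS}(g)=|y-g|_X^2$, so that
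$$\mathrm{RSS}(f)-\mathrm{RSS}(g)=2\langle\xi,g-f\rangle_X-|g-f|_X^2.\tag{1}$$
The minimax risk over all estimators is $R_*(\mathcal F,P)=\inf_{\hat f}\sup_{f\in\mathcal F}\mathrm E\|\hat f-f\|_P^2$. Constants in $\lesssim$ do not depend on $n$ or on the estimator, $\tilde O$ hides logarithms, and rates are stated for large $n$.

### 2.1 Model of the true function

Let $1\le p,q\le\infty$, $\tilde d\le d$ and $\beta\in(0,\infty)^{\tilde d}$. For $h$ on $[0,1]^{\tilde d}$, let $w(h,t)=\sup_{|\tau_i|\le t_i}\|\Delta_\tau^rh\|_p$. Here $\Delta^r_\tau$ is the difference of order $r=\lfloor\max_i\beta_i\rfloor+1$ with step $\tau$, set to zero where it is undefined. The anisotropic Besov norm is
$$\|h\|_{B^\beta_{p,q}}=\|h\|_p+\big\|\big(2^kw(h,(2^{-k/\beta_i})_i)\big)_{k\ge0}\big\|_{\ell^q}.$$
We order the coordinates so that $\beta_1=\underline\beta$, and call
$$\kappa=\underline\beta/\tilde\beta\in[1,\tilde d]$$
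the intrinsic dimension. We assume $\tilde\beta>1/p$ throughout. The unit ball then consists of continuous functions bounded by a constant $B\ge1$. The *affine composition model* is
$$\mathcal H_{\rm aff}=\{h(Ax+b):\ \|h\|_{B^\beta_{p,q}}\le1,\ \ Ax+b\in[0,1]^{\tilde d}\text{ for all }x\in\Omega\}.$$

We use two facts from Suzuki and Nitanda (2021).

**(F1)** (Their Lemma 2, based on Leisner, 2003.) Let $\mathcal N$ be a cardinal B-spline of any sufficiently large degree. Put $\nu_{k,i}=2^{\lfloor k\underline\beta/\beta_i\rfloor}$ and $M_{k,j}(v)=\prod_i\mathcal N(\nu_{k,i}v_i-j_i)$. Every $h$ in the unit ball can be written as $\sum_{k\ge0}h_k$. Here $h_k=\sum_j\alpha_{k,j}M_{k,j}$ has $O(2^{k\kappa})$ terms, and $\|\alpha_k\|_{\ell^p}\lesssim2^{-k(\underline\beta-\kappa/p)}$.

**(F2)** (Their Proposition 2 in the uniform norm, and their Appendix C.) For each $N\ge2$ there is a class $\mathcal G_N$ of sparse ReLU networks, clipped to $[-B,B]$, that approximates $\mathcal H_{\rm aff}$ uniformly within $O(N^{-\tilde\beta})$. Its $\delta$-entropy in the uniform norm is $O(N\log N\,(\log^2N+\log\frac1\delta))$.

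### 2.2 Convex estimators

**Definition 1.** Let $J$ be a convex function from the bounded Borel functions on $\Omega$ to $[0,\infty]$, not identically $\infty$. A *convex estimator* is a measurable solution
$$\hat f\in\operatorname*{argmin}_g\ \mathrm{RSS}(g)+\hat\lambda J(g).$$
The regularizer $J$ may depend on $n$ and on the model, but not on the data or on $P$. The parameter $\hat\lambda$ is any measurable function of the data with values in a fixed interval $[\lambda_{\min},2^L\lambda_{\min}]$, where $\lambda_{\min}>0$ and $L\ge1$ is an integer.

Cross-validation over a polynomial range corresponds to $L=O(\log n)$.

**Examples.** Suppose that $\mu\mapsto f_\mu$ is linear and that $\mu$ is fitted with a convex penalty $J_0$. This is a convex estimator with $J(g)=\inf\{J_0(\mu):f_\mu=g\}$. The definition thus covers kernel ridge regression, multiple kernel learning, total variation penalties, the Lasso over any fixed dictionary, and least squares over any convex set. It also covers infinitely wide two-layer networks with weight decay (Bach, 2017) and entropy-regularized mean-field networks (Nitanda et al., 2022).

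We measure overfitting by
$$\mathrm{df}(\hat f)=\mathrm E\,|\langle\xi,\hat f-f\rangle_X|.$$
Without the absolute value, this is the usual covariance definition of degrees of freedom (Efron, 2004). By Eq. (1), the expected training error lies at most $2\,\mathrm{df}/n$ below the noise variance. Our two criteria are
$$\mathcal R(\hat f)=\sup\ \mathrm E\|\hat f-f\|_P^2,\qquad \mathcal E(\hat f)=\sup\Big\{\mathrm E\|\hat f-f\|_P^2+\frac{\mathrm{df}(\hat f)}n\Big\},$$
where the suprema are over $f\in\mathcal H_{\rm aff}$ and $P\in\mathcal P_R$. Deep learning satisfies the same bound under both.

**Proposition 1.** Least squares over $\mathcal G_N$ with $N\asymp n^{1/(2\tilde\beta+1)}$ satisfies
$$\mathcal E(\hat f)\lesssim\varrho_n:=n^{-\frac{2\tilde\beta}{2\tilde\beta+1}}\log^3n.\tag{2}$$

This is the bound of Suzuki and Nitanda with a routine addition for the degrees of freedom (Appendix F). By their Theorem 4, no estimator improves its exponent.

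**Related work.** Further separations from linear estimators were proved by Suzuki and Akiyama (2021). Yang and Fan (2026) extended the anisotropic upper bounds to fully connected networks. Elbrächter and Petersen (2026) separated compositional approximation from approximation by well-behaved dictionaries.

The closest lower bounds for convex methods concern finite-dimensional problems. Zhang et al. (2017) gave a design on which every coordinate-separable convex penalty has the slow rate $n^{-1/2}$ for sparse vectors. Celentano and Montanari (2022) found constant-factor gaps between convex penalties and the Bayes risk. Lecué and Mendelson (2009) showed that least squares over a convex hull is suboptimal for aggregation. Bellec (2018) analyzed the tension between bias and a "noise barrier" for seminorm penalties, and the same tension drives our lower bounds. Our results need neither separability nor homogeneity.

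Benign overfitting through narrow spikes is known for kernels (Haas et al., 2023). Feldman (2020) and Cheng et al. (2022) gave problems in which accurate prediction requires fitting the training labels. In our problem this requirement comes from convexity, since deep learning is not subject to it.

## 3 Convex hull argument for convex estimators

The first result applies to a general function class.

**Theorem 1.** Let $\mathcal F$ be a class of functions bounded by $B$, with $t\mathcal F\subset\mathcal F$ for $|t|\le1$. Let $\mathcal P\subset\mathcal P_R$ be convex with $U\in\mathcal P$. Assume that each $f\in\mathcal F$ vanishes almost surely under some member of $\mathcal P$. If a convex estimator satisfies
$$\mathrm E\|\hat f-f\|_P^2+\mathrm{df}(\hat f)/n\le\epsilon^2\qquad\text{for all }(f,P)\in\mathcal F\times\mathcal P,$$
then there is $P_0\in\mathcal P$ such that
$$R_*\big(L^{-1}\mathrm{conv}(\mathcal F),P_0\big)\le C(\epsilon^2+1/n)\log n.$$
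The constant $C$ depends only on $B$ and $R$. If $\hat\lambda$ is deterministic, one can take $L=1$ and $P_0=U$.

The proof is in Appendix A. Its idea is as follows. When the inputs avoid the support of $f$, the function $f$ is as cheap for the regularizer as the zero function. Each doubling of the input mass on that support raises the price only slightly, since otherwise the estimator would be biased. After $\log n$ doublings, every member of $\mathcal F$ has a cheap approximation. By convexity, so does every member of $\mathrm{conv}(\mathcal F)$. A large convex set of cheap functions then fits the noise.

## 4 Minimax optimal rate of convex estimators

Define
$$s=\underline\beta-\frac12-\frac{\kappa-1}{\min\{p,2\}}.\tag{3}$$
It is positive when $\tilde\beta>1/2$.

**Theorem 2.** (a) Let $\tilde\beta>1/2$. Every convex estimator with $L=O(\log n)$ satisfies
$$\mathcal E(\hat f)\gtrsim n^{-\frac{2s+d}{2s+2d}}(\log n)^{-2}.$$
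Least squares over the closed convex hull of $\mathcal H_{\rm aff}$ satisfies
$$\mathcal E(\hat f)\lesssim n^{-\frac{2s+d}{2s+2d}}(\log n)^{1/2}.$$

(b) Let $\tilde\beta\le1/2$. Then some convex estimator satisfies $\mathcal E(\hat f)=\tilde O(n^{-2\tilde\beta/(2\tilde\beta+1)})$.

The proof is in Appendices B and C. Comparing with Eq. (2), deep learning is polynomially better than all these estimators in the criterion $\mathcal E$ exactly when $\tilde\beta>1/2$ and $s+d/2<d\tilde\beta$. For $p\ge2$ this means $\tilde\beta>1/2$ and $\kappa<d$, so any amount of anisotropy creates a gap.

For the single-index model $\tilde d=1$, the rates are
$$\text{convex: }n^{-\frac{2\beta+d-1}{2\beta+2d-1}},\qquad\qquad\text{deep: }n^{-\frac{2\beta}{2\beta+1}}.$$
For $\beta=2$ the convex exponent is $(d+3)/(2d+3)$, the known exponent for the variation space of shallow ReLU networks (Parhi and Nowak, 2023). For $p=2$, equal $\beta_i$ and $\tilde d\ge d/2$, the exponent in (a) coincides with that in the lower bound of Suzuki and Nitanda (2021, Theorem 5(ii)) for linear estimators.

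## 5 Trade-off between estimation error and overfitting

Theorem 2 leaves open whether a convex estimator can lower its test error by spending more degrees of freedom. The next two theorems show that it can, and bound the price from both sides.

**Theorem 3.** Every convex estimator with deterministic $\hat\lambda$ satisfies
$$\mathcal R(\hat f)\,\mathcal E(\hat f)\gtrsim n^{-1-\frac{4\underline\beta+2}d}.$$

**Theorem 4.** Let $f_1,\dots,f_M$ be continuous functions bounded by $B$, and let $0<\omega\le1/2$. There is an explicit convex regularizer, depending only on these functions, $B$ and $\omega$, with the following property. For $\hat\lambda=1$, every non-atomic $P$ and every $f$ bounded by $B$,
$$\mathrm E\|\hat f-f\|_P^2\le\frac{C\Delta}\omega,\qquad\frac{\mathrm{df}(\hat f)}n\le C\Big(\omega+\frac\Delta\omega\Big),$$
where $\Delta=\min_j\|f_j-f\|_P^2+\log(2M)/n$ and $C$ depends only on $B$.

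The proofs are in Appendices D and E. The regularizer in Theorem 4 allows a mixture of the $f_j$ plus spikes at finitely many points. The price of a spike depends on its sign and on the mixture. Because the spikes appear at the observed inputs, they give a fixed regularizer access to the input distribution. The resulting objective grows linearly in the weight placed on poor dictionary elements, a mechanism we borrow from Q-aggregation (Lecué and Rigollet, 2014).

Taking the $f_j$ to be a $1/n$-net of a class of bounded networks and $\omega=1/2$ reproduces the usual covering-number bound for deep learning. In particular, by (F2), for every $\omega\in[\sqrt{\varrho_n},1/2]$ there is a convex estimator with $\mathcal E\lesssim\omega$ and $\mathcal R\lesssim\varrho_n/\omega$. For deterministic $\hat\lambda$, the best test error subject to $\mathcal E\lesssim\omega$ therefore satisfies
$$\frac{n^{-(4\underline\beta+2)/d}}{n\omega}\ \lesssim\ \inf\mathcal R(\hat f)\ \lesssim\ \frac{n^{1/(2\tilde\beta+1)}\log^3n}{n\omega}.\tag{4}$$
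The exponents in both numerators tend to zero in the regime $1\ll\tilde\beta\le\underline\beta\ll d$. In that regime, the test error of a convex method is roughly the reciprocal of its degrees of freedom.

For example, let $\tilde d=1$, $\beta=10$ and $d=1000$. Deep learning attains the error $\tilde O(n^{-20/21})$ with $\tilde O(n^{1/21})$ degrees of freedom. A convex regularizer can attain the same error, but with deterministic $\hat\lambda$ it needs at least $n^{0.9}$ degrees of freedom.

## 6 Conclusion

For smooth anisotropic targets and unknown input distributions, a regularized least squares estimator cannot be convex, attain the minimax rate, and use as few degrees of freedom as deep learning, all at once. Deep learning gives up convexity. The regularizer of Theorem 4 keeps convexity and fits the noise. When fitting the noise is counted in the error, no convex regularizer improves on the convex hull constraint by more than logarithmic factors.

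**Limitations of this work.** The lower bounds use input densities that are small on part of the domain. They do not cover regularizers designed for a known $P$, or those that depend on the data other than through $\hat\lambda$, such as a Lasso with empirically normalized columns. Theorem 3 requires deterministic $\hat\lambda$. The exponent in Theorem 2 is exact, but the two sides of Eq. (4) do not match for fixed $\beta$ and $d$. We do not address computation, and the dictionary used with Theorem 4 is exponentially large.

---

# Appendix

## A Proof of Theorem 1

Put $\Gamma=200(n\epsilon^2+1)$. By Eq. (1) and Markov's inequality, under each $(f,P)\in\mathcal F\times\mathcal P$ the event
$$\mathsf G=\{n\|\hat f-f\|_P^2\le\Gamma,\quad\mathrm{RSS}(f)-\mathrm{RSS}(\hat f)\le\Gamma\}$$
has probability at least $0.99$. Let $\lambda(f,P)$ be a median of $\hat\lambda$, and define the price of $f$ by
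$$a(f,P)=\inf\{J(g):n\|g-f\|_P^2\le\Gamma\}.$$
On $\mathsf G$ we have $a(f,P)\le J(\hat f)<\infty$.

**Step 1: a constant factor in accuracy is cheap.** Let $g$ be deterministic with $n\|g-f\|_P^2\le C_1\Gamma$. Then $\mathrm E|\mathrm{RSS}(g)-\mathrm{RSS}(f)|\lesssim\Gamma$. So with positive probability, $\mathsf G$ holds, $\hat\lambda\ge\lambda(f,P)$, and $\mathrm{RSS}(g)-\mathrm{RSS}(f)\lesssim\Gamma$. By optimality, $\hat\lambda(J(\hat f)-J(g))\le\mathrm{RSS}(g)-\mathrm{RSS}(\hat f)$. Hence
$$a(f,P)\le J(g)+C\Gamma/\lambda(f,P),\tag{5}$$
where $C$ depends on $C_1$.

**Step 2: choice of a level of regularization.** For $P\in\mathcal P$ write $P_t=(1-t)P+tU$, and let $\mathcal P'=\{P_{1/n}:P\in\mathcal P\}$. This set contains $P_t$ for all $t\in[1/n,1]$. For $l=0,\dots,L$, put
$$\lambda_l=\inf\{\lambda(f,P):f\in(l/L)\mathcal F,\ P\in\mathcal P'\}.$$
This sequence is nonincreasing and $\lambda_0\le2^L\lambda_L$. Hence $\lambda_l\le2\lambda_{l+1}$ for some $l<L$. Set $\lambda_*=\lambda_{l+1}$ and $\mathcal F'=\frac{l+1}L\mathcal F$. Choose $f_0\in(l/L)\mathcal F$ and $P_0\in\mathcal P'$ with $\lambda(f_0,P_0)\le4\lambda_*$. For deterministic $\hat\lambda$, take $L=1$, $l=0$ and $P_0=U$.

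**Step 3: all prices are nearly equal.** Let $f\in\mathcal F'$ and $1/n\le t\le t'\le\min\{2t,1\}$. Then $P_{t'}\le2P_t$ and $P_t\le(1+R)P_{t'}$. Applying Eq. (5) in both directions gives $|a(f,P_t)-a(f,P_{t'})|\lesssim\Gamma/\lambda_*$. After $O(\log n)$ such steps,
$$|a(f,P)-a(f,U)|\lesssim\Gamma\log n/\lambda_*\qquad(P\in\mathcal P').$$
Now choose $P\in\mathcal P$ under which $f$ vanishes. Then $n\|f\|_{P_{1/n}}^2\le B^2$, so Eq. (5) gives $|a(f,P_{1/n})-a(0,P_{1/n})|\lesssim\Gamma/\lambda_*$. Therefore $a$ varies by $O(\Gamma\log n/\lambda_*)$ over $\mathcal F'\times\mathcal P'$.

**Step 4: the convex hull is cheap.** From now on $\|\cdot\|=\|\cdot\|_{P_0}$ and $K=L^{-1}\mathrm{conv}(\mathcal F)$. Note that $f_0+K\subset\mathrm{conv}(\mathcal F')$. For a large constant $C$, consider the convex set
$$\mathcal C=\{v:J(f_0+v)\le a(f_0,P_0)+C\Gamma\log n/\lambda_*\}.$$
By Step 3 and convexity, every $u\in K$ has an approximation $v_u\in\mathcal C$ with $n\|v_u-u\|^2\le\Gamma$.

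Under $(f_0,P_0)$, the event $\mathsf G\cap\{\hat\lambda\le4\lambda_*\}$ has probability at least $0.49$. On this event, the optimality of $\hat f$ and Eq. (1) give
$$2\langle\xi,v\rangle_X-|v|_X^2\le\Gamma+\hat\lambda\big(J(f_0+v)-J(\hat f)\big)\lesssim\Gamma\log n\qquad\text{for all }v\in\mathcal C.\tag{6}$$

**Step 5: local entropy.** Fix a small $c_0>0$ and then a large $C_2$, and put $r_0^2=C_2\Gamma\log n/n$. We claim that, for $r\ge r_0$, a ball of radius $r$ centered in $K$ contains at most $e^{c_0nr^2}$ points of $K$ that are $r/2$-separated.

Suppose not. Since $K$ is convex and symmetric, subtracting the center and halving gives $M=\lceil e^{c_0nr^2}\rceil$ points $u_j\in K$. They have norm at most $r/2$ and are $r/4$-separated.

By Bernstein's inequality and a union bound, with probability at least $0.9$ we have $|u_j|_X\le r\sqrt n$ and $|u_j-u_{j'}|_X\ge r\sqrt n/8$ for all $j\ne j'$. By Markov's inequality, with probability at least $0.9$,
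$$|v_0|_X^2+\frac1M\sum_j|v_{u_j}-u_j|_X^2\le20\Gamma.$$
On both events, at least $M/2$ of the vectors $v_{u_j}$ have length at most $2r\sqrt n$ and are $r\sqrt n/16$-separated.

Condition on such inputs, and consider only these indices. Sudakov's inequality and Gaussian concentration show that, with probability at least $0.9$, some $j$ has $\langle\xi,v_{u_j}\rangle_X\ge c\,nr^2$, and $|\langle\xi,v_0\rangle_X|\lesssim\Gamma$. Here $c\in(0,1)$ depends only on $c_0$. For $v=\frac c8v_{u_j}+(1-\frac c8)v_0\in\mathcal C$ we obtain
$$2\langle\xi,v\rangle_X-|v|_X^2\ge c^2nr^2/8-O(\Gamma).$$
This holds with total probability at least $0.7$. For large $C_2$ it contradicts Eq. (6), which proves the claim.

**Step 6: an estimator on $K$.** This step is the classical local entropy argument (Birgé, 1983). Let $\mathcal S$ be a maximal subset of $K$ with mutual distances greater than $r_0$, and let $\hat g$ be least squares over $\mathcal S$. Let $f\in K$ be the true function. Iterating Step 5 shows that at most $\exp(2c_04^knr_0^2)$ points of $\mathcal S$ lie within $2^kr_0$ of $f$.

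For fixed $g\in K$ and some $c_1=c_1(B)>0$,
$$\mathrm E\,e^{(\mathrm{RSS}(f)-\mathrm{RSS}(g))/4}=\big(\mathrm E\,e^{-(g-f)^2(x_1)/8}\big)^n\le e^{-2c_1n\|g-f\|^2}.$$
We may assume $c_0\le c_1/16$. Jensen's inequality then yields
$$\mathrm E\Big[c_1n\|\hat g-f\|^2+\tfrac14\big(\mathrm{RSS}(f)-\mathrm{RSS}(\hat g)\big)\Big]\le\log\sum_{g\in\mathcal S}e^{-c_1n\|g-f\|^2}\lesssim nr_0^2.$$
Comparing $\hat g$ with the point of $\mathcal S$ nearest to $f$ gives $\mathrm E[\mathrm{RSS}(\hat g)-\mathrm{RSS}(f)]\le nr_0^2$. Hence $R_*(K,P_0)\lesssim r_0^2$. ∎

## B A nearly orthogonal system in the model

Write $x=(x_1,x')$. Fix a smooth $\chi$ supported in $[0,1]$ with $\chi(1/2)=1$, and let $\psi=\chi^{(d)}$. Take an integer $\nu\ge8$ and a set $I\subset\{2,\dots,d\}$. For $2\le i\le d$ take integers $1\le\nu_i\le\nu$, with $\nu_i=1$ for $i\notin I$. Put $N=\nu\prod_i\nu_i$ and
$$\phi_{t,j}(x)=c\sqrt N\,\psi\big(\nu(x_1+t\cdot x')-j_1\big)\prod_{i\in I}\chi(\nu_ix_i-j_i).$$
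The slopes $t$ and the integer shifts $j$ range over
$$t_i\in\tfrac{\nu_i}\nu\mathbb Z\cap[0,\tfrac1{8d}],\qquad\tfrac\nu4\le j_1\le\tfrac\nu2-1,\qquad0\le j_i<\nu_i.$$
There are $\asymp\nu^d/N$ slopes and $m\asymp\nu^d$ functions, which we also list as $\phi_1,\dots,\phi_m$. The case $I=\emptyset$ is called the *ridge system*.

The function $\phi_{t,j}$ vanishes unless $x_1+t\cdot x'\in[1/4,1/2]$. Within $\Omega$ this forces $x_1\in[1/8,1/2]$. All the functions therefore have the same $L^2(U)$ norm, and we choose the constant $c$ to make it one.

**Lemma 1.** We have $\sum_l\phi_l(x)^2\lesssim m$ on $\Omega$, and $\sum_{l,l'}\langle\phi_l,\phi_{l'}\rangle_{L^2(U)}^2\lesssim m$.

*Proof.* For a fixed slope the supports have disjoint interiors, which gives the first bound.

The inner product of $\phi_{t,j}$ and $\phi_{t',j'}$ vanishes unless $j_i=j'_i$ for all $i\ge2$. In that case put $v_i=\nu(t_i'-t_i)/\nu_i\in\mathbb Z$ and $\Psi(u)=\int\psi(z)\psi(z+u)\,dz$. Integrating in $x_1$ and rescaling, the inner product equals
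$$c^2\int_{[0,1]^{d-1}}\Psi(v\cdot z+a-j_1')\prod_{i\in I}\chi(z_i)^2\,dz,$$
where $a$ does not depend on $j'_1$.

Integrate by parts once in each $z_i$ with $v_i\ne0$. This gives the factor $\prod_{v_i\ne0}v_i^{-1}$. It replaces $\Psi$ by an antiderivative of order less than $d$, which can be taken compactly supported because $\psi=\chi^{(d)}$. It replaces the weight by a signed measure of bounded total variation, boundary terms included.

The sum over $j_1'$ of the absolute inner products is therefore $O(\prod_i(1+|v_i|)^{-1})$. The square of this bound is summable over $v\in\mathbb Z^{d-1}$, which proves the second bound. ∎

**Lemma 2.** Let $\varphi$ be a fixed smooth function supported in $[0,1]^{\tilde d}$. Let $\Lambda\ge1$, let $\Lambda_i\asymp\Lambda^{\underline\beta/\beta_i}$, and let $a\in\mathbb R^{\tilde d}$. Then $h(v)=\sum_{j\in\mathbb Z^{\tilde d}}\theta_j\varphi((\Lambda_iv_i-j_i-a_i)_i)$ satisfies
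$$\|h\|_{B^\beta_{p,q}}\lesssim\Lambda^{\underline\beta-\kappa/p}\|\theta\|_{\ell^p}.$$

*Proof.* The supports have disjoint interiors, so $\|h\|_p\lesssim\Lambda^{-\kappa/p}\|\theta\|_{\ell^p}$. Bounding differences by derivatives gives
$$w(h,t)\lesssim\Lambda^{-\kappa/p}\|\theta\|_{\ell^p}\min\{1,\max_i\Lambda_it_i\}^r.$$
For $t_i=2^{-k/\beta_i}$ we have $\Lambda_it_i\asymp(\Lambda^{\underline\beta}2^{-k})^{1/\beta_i}$. Since $r>\max_i\beta_i$, the resulting bounds on $2^kw(h,t)$ decay geometrically on both sides of $2^k=\Lambda^{\underline\beta}$. ∎

## C Proof of Theorem 2

### C.1 Lower bound

Let $\mathcal P$ consist of the mixtures of the uniform distributions on the halves $\{x_1\le1/2\}$ and $\{x_1\ge1/2\}$. Let $\mathcal F$ consist of the members of $\mathcal H_{\rm aff}$ that vanish on one of the halves. Theorem 1 applies and gives a distribution $P_0$. By reflection, we may assume that its density on the left half lies in $[1,2]$.

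We first find a system for which
$$\sum_l\theta_l\phi_l\in\mathrm{conv}(\mathcal F)\qquad\text{whenever }\|\theta\|_\infty\le c\,\nu^{-s-d}.\tag{7}$$
The first coordinate of the affine map is always $v_1=(x_1+t\cdot x')/2$.

If $p\ge2$, take $I=\{2,\dots,\tilde d\}$, $\nu_i=\lfloor\nu^{\underline\beta/\beta_i}\rfloor$ and $v_i=x_i$ for $i\in I$. Then $N\asymp\nu^\kappa$. By Lemma 2, a sum $\sum_j\theta_j\phi_{t,j}$ with one slope lies in $\mathcal F$ when $\|\theta\|_\infty\le c\nu^{-\underline\beta-\kappa/2}$. Averaging over the $\asymp\nu^{d-\kappa}$ slopes gives Eq. (7).

If $p<2$, take the ridge system. For $i\ge2$, give $h$ the factor $\chi(\Lambda_iv_i)$ with $\Lambda_i=\nu^{\underline\beta/\beta_i}$, and let the affine map hold $v_i=1/(2\Lambda_i)$ constant. By Lemma 2, a sum with one slope lies in $\mathcal F$ when $\|\theta\|_\infty\le c\nu^{-\underline\beta+(\kappa-1)/p-1/2}$. Averaging over the $\asymp\nu^{d-1}$ slopes gives Eq. (7).

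Put $a=c\nu^{-s-d}/L$, and let $G$ be the Gram matrix of the system in $L^2(P_0)$. Give the $\theta_l$ independent priors with density $a^{-1}\cos^2(\pi\theta/2a)$ on $[-a,a]$. The prior has Fisher information $\pi^2a^{-2}\mathrm{Id}$, and the sample has Fisher information $nG$.

Any estimator can be projected onto the span of the system. The matrix van Trees inequality (Gill and Levit, 1995) bounds the second moment matrix of its coefficient error below by $(nG+\pi^2a^{-2}\mathrm{Id})^{-1}$. Applying Cauchy–Schwarz to the eigenvalues of $G$, and then Lemma 1, we get
$$R_*\big(L^{-1}\mathrm{conv}(\mathcal F),P_0\big)\ge\mathrm{tr}\big[G(nG+\pi^2a^{-2}\mathrm{Id})^{-1}\big]\ge\frac{(\mathrm{tr}\,G)^2}{n\,\mathrm{tr}\,G^2+\pi^2a^{-2}\mathrm{tr}\,G}\gtrsim\frac{\nu^d}{n+a^{-2}}.$$
For $\nu^{2s+2d}\asymp n/L^2$, this is $\gtrsim L^{-1}n^{-(2s+d)/(2s+2d)}$. Theorem 1 completes the proof. ∎

### C.2 Upper bound

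Take an integer $\nu\asymp n^{1/(2s+2d)}$, and divide $\Omega$ into $\nu^d$ equal cubes. Since $\nu^d\lesssim\sqrt n$, with probability at least $1-1/n$ every cube contains $O(n\nu^{-d})$ inputs. The complementary event contributes $O(1)$ to the quantity $W$ of Lemma 6, because the supremum defining $W$ is $O(|\xi|_X^2)$. So fix inputs in the good event.

Fix an integer $r>\underline\beta+1$. Let $\Pi$ be the orthogonal projection in $\mathbb R^n$ onto the functions that are polynomials of degree less than $r$ on each cube. Its rank is $O(\nu^d)$. Splitting $\xi$ as $\Pi\xi+(\mathrm{Id}-\Pi)\xi$, the conditional value of $W$ for the closed convex hull is at most
$$O(\nu^d)+2\,\mathrm E_\xi\sup_{g\in\mathcal H_{\rm aff}}|\langle(\mathrm{Id}-\Pi)\xi,g\rangle_X|.\tag{8}$$

Use (F1) with splines of class $C^r$. Let $\bar p=\min\{p,2\}$, with conjugate exponent $p'$. Hölder's inequality gives $\|\alpha_k\|_{\ell^{\bar p}}\lesssim2^{-k(\underline\beta-\kappa/\bar p)}$, and $\underline\beta>\kappa/\bar p$ by assumption. In particular, the expansion converges uniformly.

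Fix $k$ and an admissible $(A,b)$. The rows of $A$ satisfy $|A_i|\le1$. Put
$$\varphi_j=M_{k,j}(A\cdot+b),\qquad\sigma_j=|(\mathrm{Id}-\Pi)\varphi_j|_X,\qquad\rho=\max\{1,\max_i\nu_{k,i}|A_i|\}\le2^k.$$
On $\Omega$, each $\varphi_j$ is supported in a slab of width $O(1/\rho)$. With $\bar\rho=\min\{\rho,\nu\}$, the cubes meeting this slab contain $O(n/\bar\rho)$ inputs.

If $\rho\le\nu$, each cube meets $O(1)$ supports, and Taylor's formula approximates $\varphi_j$ on it within $O((\rho/\nu)^r)$. If $\rho>\nu$, we use only $\sum_j\varphi_j^2\lesssim1$. In both cases,
$$\|\sigma\|_{\ell^2}\lesssim(\bar\rho/\nu)^r\sqrt n,\qquad\|\sigma\|_{\ell^\infty}\lesssim(\bar\rho/\nu)^r\sqrt{n/\bar\rho}.$$
Interpolating between these bounds,
$$\|\sigma\|_{\ell^{p'}}\lesssim\sqrt n\,\nu^{1/2-1/\bar p}\min\{1,2^k/\nu\}^{r-1}.$$

At level $k$, restrict $(A,b)$ to a $4^{-k}/n$-net of the admissible maps. This changes $h_k(A\cdot+b)$ by $O(2^{-k}/n)$ uniformly, so the total cost in Eq. (8) is $O(1)$.

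The variables $\langle(\mathrm{Id}-\Pi)\xi,\varphi_j\rangle_X/\sigma_j$ with $\sigma_j>0$ are standard Gaussian. Their maximal absolute value, over $j$ and the net, has expectation $O(\sqrt{k+\log n})$. By Hölder's inequality, the expected supremum in Eq. (8) is bounded, up to a constant, by
$$1+\sqrt n\,\nu^{1/2-1/\bar p}\sum_{k\ge0}2^{-k(\underline\beta-\kappa/\bar p)}\min\{1,2^k/\nu\}^{r-1}\sqrt{k+\log n}\ \lesssim\ \nu^{-s}\sqrt{n\log n}.$$
Thus $W\lesssim n^{d/(2s+2d)}\sqrt{\log n}$. Lemma 6 with $f_0=f$ finishes the proof of (a).

For (b), let $\delta=n^{-\tilde\beta/(2\tilde\beta+1)}$. Use least squares over the convex hull of a maximal $\delta$-separated subset of $\mathcal H_{\rm aff}$ in the uniform norm. By (F2), the $t$-entropy of this subset is $\tilde O(\max\{t,\delta\}^{-1/\tilde\beta})$. Taking a convex hull does not change the supremum of a linear functional. Since $\tilde\beta\le1/2$, Dudley's entropy bound gives $W=\tilde O(\sqrt n\,\delta^{1-1/(2\tilde\beta)})=\tilde O(n\delta^2)$. Lemma 6 applies again. ∎

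## D Proof of Theorem 3

We place many copies of the ridge system on disjoint blocks, and show that the estimator must fit the noise on each of them.

Absorb $\hat\lambda$ into $J$. Let $\epsilon^2=\mathcal R(\hat f)$ and $D=\sup\mathrm{df}(\hat f)$, both of which we may assume finite. The model contains all small constants, so $n\epsilon^2\gtrsim1$.

For fixed inputs, $V(y)=\min_g\{\mathrm{RSS}(g)+J(g)\}$ is a Moreau envelope. We use the following standard properties. Both $V$ and $|y|_X^2-V$ are convex. The fitted vector $\hat y=(\hat f(x_i))_i$ is unique, and $\nabla V=2(y-\hat y)$. Finally, $|\hat y-\hat y'|_X^2\le\langle y-y',\hat y-\hat y'\rangle_X$ for any two response vectors.

Apply the last inequality to a change of one coordinate, and then to two independent noise vectors. With $X=(x_i)_i$, this gives
$$\mathrm E[\xi_i\hat y_i\mid X]\ge0,\qquad\sum_i\mathrm E\,\mathrm{Var}(\hat y_i\mid X)\le\mathrm E\langle\xi,\hat y\rangle_X\le D.\tag{9}$$

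For any bounded $g$, let $\Phi(g,P)=\frac12\mathrm E[V(\xi+g)+V(\xi-g)]$, with inputs drawn from $P$. This is finite and convex in $g$, and
$$\Phi(g,P)\le\Phi(0,P)+n\|g\|_P^2.\tag{10}$$

**Lemma 3.** Let $Q$ and $Q_0$ be distributions on disjoint sets $S$ and $S_0$. Let $(P_t)_{1/n\le t\le1}$ be an affine path in $\mathcal P_R$ with derivative $b(Q-Q_0)$. Assume that $P_t|_S=tbQ$, and that $P_t|_{S_0}$ is a multiple of $Q_0$ with mass at least $1/2$. Then, for $f\in\mathcal H_{\rm aff}$,
$$-\frac{2(n\epsilon^2+D)}t\le\frac d{dt}\Phi(f,P_t)\le\frac{2n\epsilon^2}t+4bD.$$

*Proof.* Since $-f\in\mathcal H_{\rm aff}$, it suffices to prove the bounds for $\mathrm EV(\xi+f)$. By symmetry in the observations, its derivative is $nb(v_S-v_{S_0})$, where $v_S=\mathrm E[V\mid x_1\in S]$.

Condition on $x_1\in S_0$. Replace the first observation by a fresh one with input from $Q$, and use the old $\hat f$ as a competitor. Since $(y_1-\hat y_1)^2\ge\xi_1^2-2\xi_1(\hat y_1-f(x_1))$, we get
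$$v_S-v_{S_0}\le\mathrm E\big[\|\hat f-f\|_Q^2+2\xi_1\hat y_1\,\big|\,x_1\in S_0\big]\le2\Big(\frac{\epsilon^2}{tb}+\frac{2D}n\Big).$$
The last step removes the conditioning by using Eq. (9) and $P_t(S_0)\ge1/2$. Exchanging the roles of the two sets gives $v_{S_0}-v_S\le(tb)^{-1}(2\epsilon^2+2D/n)$. ∎

**Step 1: parameters.** Choose $\nu$ so that the ridge system has $m\asymp C_3n\epsilon^2\log n$ elements, where $C_3$ is large. For another large constant $C_4$, define $Z$ and $\delta$ by
$$Z=\frac n{C_4\nu^{2\underline\beta+2d}\log n},\qquad\delta=Z^{-1/(d+1+4\underline\beta)}.\tag{11}$$
In Steps 2–4 we assume $\delta\le1/(16d)$.

**Step 2: blocks along a paraboloid.** Let $\mathcal Z=(d+2)\delta\,\mathbb Z^{d-1}\cap[0,\frac1{16d}]^{d-1}$. It has $K\asymp\delta^{-(d-1)}$ points. For $z\in\mathcal Z$, introduce the affine coordinates $u^z=(u_1,u')$ given by
$$u_1=\delta^{-2}\big(x_1-\tfrac34+2z\cdot x'-|z|^2\big),\qquad u'=(x'-z)/\delta.$$
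The blocks $S(z)=\{x:u^z(x)\in[0,1]^d\}$ are disjoint subsets of $\Omega\cap\{x_1>1/2\}$. Each has volume $b=\delta^{d+1}$. Let $S_0=\Omega\cap\{x_1\le1/2\}$, and let $\phi_l^z=\phi_l\circ u^z$ be the ridge system in these coordinates.

We check that $\phi^z_l$ vanishes on $S_0$ and on all other blocks. It suffices to show that $u_1+t\cdot u'\le0$ there.

- On $S_0$, we have $\delta^2(u_1+t\cdot u')\le-\frac14+\frac18+\frac\delta8\le0$.
- The quantity $u_1+|u'|^2=\delta^{-2}(x_1-\frac34+|x'|^2)$ does not depend on $z$, so it is at most $d$ on every block. On a block other than $S(z)$ we have $|u'|\ge d+1$. Hence $u_1+t\cdot u'\le d-|u'|^2+|u'|<0$.

Let $\mathcal F_z$ be the set of members of $\mathcal H_{\rm aff}$ that vanish on $S_0$ and on all blocks other than $S(z)$. The affine function $\delta^2(u_1+t\cdot u')$ takes values in $[-1,1]$ on $\Omega$. Apply Lemma 2 with $\Lambda=\nu\delta^{-2}$, as for the ridge system in Appendix C.1, and average over the slopes. This gives
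$$g_\theta:=\sum_l\theta_l\phi_l^z\in\mathrm{conv}(\mathcal F_z)\qquad\text{whenever }\|\theta\|_\infty\le a:=c\,\delta^{2\underline\beta}\nu^{-\underline\beta-d}.\tag{12}$$
By Eq. (11), $nba^2=c^2C_4\log n$ and $m\le nb$. Also $K\le1/b\le n$.

For $T\subset\mathcal Z$, define $P_T$ as follows. It has density $1$ on the blocks in $T$ and density $1/n$ on the other blocks. Its remaining mass is uniform on $S_0$. Then $P_T\in\mathcal P_2$ and $P_T(S_0)\ge1/2$.

**Step 3: each block lowers the objective on pure noise.** Let $T\ne\emptyset$. By Eq. (9) under $(0,P_T)$, there is $z\in T$ with
$$\mathrm E\sum_{i:\,x_i\in S(z)}\mathrm{Var}(\hat y_i\mid X)\le D/|T|.\tag{13}$$
Let $f\in\mathcal F_z$. Integrate the upper bound of Lemma 3 from $P_{T\setminus z}$ to $P_T$, and use Eq. (10) at $P_{T\setminus z}$. This gives $\Phi(f,P_T)-\Phi(0,P_T)\le\Delta_T$, where
$$\Delta_T=\Phi(0,P_{T\setminus z})-\Phi(0,P_T)+2n\epsilon^2\log n+4bD+B^2.$$
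By convexity, the same bound holds on $\mathrm{conv}(\mathcal F_z)$. Taking $f=0$ shows that $\Delta_T\ge0$.

Now let the $\theta_l$ be independent $N(0,\gamma/(nb))$ variables, where $\gamma>0$ is a small constant. Given the inputs, $g_\theta$ is a Gaussian vector. Its covariance $\Sigma$ is supported on the coordinates in $S(z)$. Lemma 1 gives
$$\mathrm E\,\mathrm{tr}\,\Sigma=\gamma m,\qquad\mathrm E\,\mathrm{tr}\,\Sigma^2\lesssim\gamma^2\big(m+m^2/(nb)\big)\lesssim\gamma^2m.$$
Put $H=(\mathrm{Id}+\Sigma)^{1/2}-\mathrm{Id}$, so that $2H+H^2=\Sigma$ and $0\preceq H\preceq\Sigma/2$. Given the inputs, $\xi+g_\theta$ has the law of $\xi+H\xi$.

Apply the gradient inequality for $V$ at $\xi$, center $\hat y$ conditionally on the inputs, and use Eq. (13). For small $\gamma$,
$$\begin{aligned}\mathrm E_\theta\Phi(g_\theta,P_T)-\Phi(0,P_T)&\ge2\,\mathrm E\langle\xi-\hat y,H\xi\rangle_X\ge\mathrm E[2\,\mathrm{tr}\,H-\mathrm{tr}\,H^2]-D/|T|\\&\ge\mathrm E[\mathrm{tr}\,\Sigma-\tfrac12\mathrm{tr}\,\Sigma^2]-D/|T|\ge\tfrac34\gamma m-D/|T|.\end{aligned}$$

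For large $C_4$, the event $\|\theta\|_\infty>a$ has probability at most $1/48$. By Eq. (10), Cauchy–Schwarz and the Gaussian bound $\mathrm E\|g_\theta\|_{P_T}^4\le3(\mathrm E\|g_\theta\|_{P_T}^2)^2$, this event contributes at most $\gamma m/4$ to the left side. By Eq. (12), its complement contributes at most $\Delta_T$. Hence
$$\Delta_T\ge\gamma m/2-D/|T|.$$

**Step 4: summation over the blocks.** Start from $T=\mathcal Z$ and remove one block at a time as in Step 3. Since $Kb\le1/2$,
$$\Phi(0,P_\emptyset)-\Phi(0,P_{\mathcal Z})\ge K\big(\gamma m/2-2n\epsilon^2\log n-B^2\big)-D(3+\log K).$$
On the other hand, apply the lower bound of Lemma 3 with $S$ the union of all blocks, and with $Kb$ in place of $b$. It shows that the left side is at most $2(n\epsilon^2+D)\log n$. For large $C_3$ we conclude that
$$D\gtrsim Km/\log n\gtrsim n\epsilon^2Z^\vartheta,\qquad\vartheta=\frac{d-1}{d+1+4\underline\beta}.$$

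**Step 5: conclusion.** If $\delta>1/(16d)$, then $Z\lesssim1$. So in all cases $D+n\epsilon^2\gtrsim n\epsilon^2Z^\vartheta$. Using $n\epsilon^2\asymp m/\log n$ and Eq. (11),
$$\epsilon^2(D+n\epsilon^2)\gtrsim n^{\vartheta-1}\,m^{2-2\vartheta(1+\underline\beta/d)}(\log n)^{-3}.$$
The exponent of $m$ is nonnegative, and $1-\vartheta<(4\underline\beta+2)/d$. Since $D+n\epsilon^2\le2n\,\mathcal E(\hat f)$, the theorem follows. ∎

## E Proof of Theorem 4

**The regularizer.** Put $\gamma=\sqrt{\pi/8}$ and $\eta=1/(12(B+\gamma)^2)$. On $[-B,B]$ define
$$w_\pm(\theta)=\tfrac12+\eta(\theta\pm\gamma)^2,\qquad a_\pm=1/w_\pm.$$
Then $12/7\le a_\pm\le2$, and
$$a_\pm''=\eta\big(6\eta(\theta\pm\gamma)^2-1\big)/w_\pm^3\le-2\eta.\tag{14}$$
For a probability vector $\mu$, write $f_\mu=\sum_j\mu_jf_j$ and $A_\pm(x,\mu)=\sum_j\mu_ja_\pm(f_j(x))$. With $t_\pm=\max\{\pm t,0\}$, let
$$J(g)=\frac1\omega\min\sum_{x\in\Omega}\Big[(1-\omega)v(x)^2+\frac{v(x)_+^2}{A_+(x,\mu)-1}+\frac{v(x)_-^2}{A_-(x,\mu)-1}\Big].$$
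The minimum is over representations $g=f_\mu+v$ with finitely supported $v$, and $J(g)=\infty$ if there is none. Since the $f_j$ are continuous, $g$ determines $v$, and the minimum over $\mu$ is attained. Each summand is jointly convex in $(\mu,v)$, so $J$ is convex.

The inputs are almost surely distinct. For fixed $\mu$, the optimal $v$ is supported on them. Put $r_i=y_i-f_\mu(x_i)$. Scalar minimization gives $v(x_i)=\omega(1-1/A_\pm(x_i,\mu))r_i$, where $\pm$ is the sign of $r_i$. Therefore $\hat f=f_{\hat\mu}$ outside the sample, where $\hat\mu$ minimizes
$$\sum_i\big[(1-\omega)r_i^2+\omega\,\ell_i(\mu)\big],\qquad\ell_i(\mu)=\frac{(r_i)_+^2}{A_+(x_i,\mu)}+\frac{(r_i)_-^2}{A_-(x_i,\mu)}.\tag{15}$$

**The derivative at a vertex.** Relabel so that $f_1$ is closest to $f$, and put $e=f-f_1$ and $u_j=f_j-f_1$. Consider one observation, with $\theta=f_1(x)$, $u=u_j(x)$ and $r=\xi+e(x)$. The derivative of its convex loss $\ell$ at the first vertex of the simplex, in the direction of the $j$th, is
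$$\dot\ell_j=-2u\big(r_+w_+(\theta)-r_-w_-(\theta)\big)-\sum_\pm r_\pm^2w_\pm(\theta)^2\big(a_\pm(\theta+u)-a_\pm(\theta)\big).$$

Suppose first that $e(x)=0$. Then $\mathrm Er_\pm=1/\sqrt{2\pi}$ and $\mathrm Er_\pm^2=1/2$. Since $w_+-w_-=4\eta\gamma\theta$, the first term has mean $-2\eta\theta u$. By Eq. (14) and the identity $-w_\pm^2a_\pm'=w_\pm'$, the remaining terms have mean at least
$$\tfrac12\sum_\pm\big(w_\pm'u+\eta w_\pm^2u^2\big)\ge2\eta\theta u+\eta u^2/4.$$
The terms linear in $u$ cancel, which is the reason for the choice of $\gamma$.

For general $e$, the two moments change by $O(|e(x)|)$. Hence $\mathrm E[\dot\ell_j\mid x]\ge\eta u^2/4-C|e(x)||u|$.

Put $Z_j=\omega\dot\ell_j-2(1-\omega)ru$. Then $|Z_j|\le C|u|(1+\xi^2)$, and
$$\mathrm EZ_j\ge\frac{\omega\eta}8\|u_j\|_P^2-\frac C\omega\|e\|_P^2.$$

**The risk.** Let $\hat u=\sum_j\hat\mu_ju_j$ and $\Lambda(\mu)=\omega n\sum_j\mu_j\|u_j\|_P^2$. Compare $\hat\mu$ with the first vertex in Eq. (15). Expanding the squares and using the convexity of $\ell_i$ gives
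$$(1-\omega)|\hat u|_X^2+\sum_j\hat\mu_j\sum_iZ_j(x_i,\xi_i)\le0.$$
Lemma 4, applied to $-Z_j$ with $\tau=\omega\eta/16$, now yields
$$\mathrm E\big[|\hat u|_X^2+\Lambda(\hat\mu)\big]\lesssim n\Delta/\omega.$$
A linear function on the simplex is maximal at a vertex. So Lemma 4 also gives
$$\mathrm E\sup_\mu\big[12B|\langle\xi,f_\mu-f_1\rangle_X|-\Lambda(\mu)\big]\lesssim\log(2M)/\omega.$$
These two bounds imply $\mathrm E|\langle\xi,\hat u\rangle_X|\lesssim n\Delta/\omega$. Together with Lemma 5, they also imply $\mathrm E\|\hat u\|_P^2\lesssim\Delta/\omega$. Since $\hat f-f=\hat u-e$ holds $P$-almost everywhere, the risk bound follows.

On the sample, $\hat f-f=\hat u-e+v$ with $|v(x_i)|\le\omega(|\xi_i|+2B)$. Hence
$$\mathrm{df}(\hat f)\lesssim n\Delta/\omega+\sqrt n\|e\|_P+n\omega\lesssim n(\Delta/\omega+\omega).\qquad∎$$

## F Auxiliary lemmas

The lemmas in this appendix are standard. Lemmas 5 and 6 follow the offset method of Liang et al. (2015).

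**Lemma 4.** Suppose that $|Z_j(x,\xi)|\le C_0|u_j(x)|(1+\xi^2)$ and $|u_j|\le2B$ for $j\le M$. For $0<\tau\le1$,
$$\mathrm E\max_j\Big[\sum_i\big(Z_j(x_i,\xi_i)-\mathrm EZ_j\big)-\tau n\|u_j\|_P^2\Big]\le\frac{C\log M}\tau,$$
where $C$ depends only on $B$ and $C_0$.

*Proof.* Use $e^z\le1+z+z^2e^{|z|}$. For $0<t\le1/(8BC_0)$ it gives $\mathrm Ee^{t(Z_j-\mathrm EZ_j)}\le\exp(C_1t^2\|u_j\|_P^2)$. Take $t=\min\{1/(8BC_0),\tau/C_1\}$. Then the exponential of $t$ times each bracket has mean at most one, and Jensen's inequality gives the bound $t^{-1}\log M$. ∎

**Lemma 5.** Let $(u_\alpha)$ be a separable family of functions bounded by $2B$, and let $\Lambda(\alpha)\ge0$ be deterministic. Then
$$\mathrm E\sup_\alpha\big[n\|u_\alpha\|_P^2-3|u_\alpha|_X^2-2\Lambda(\alpha)\big]\le2\,\mathrm E\sup_\alpha\big[12B\langle\xi,u_\alpha\rangle_X-|u_\alpha|_X^2-\Lambda(\alpha)\big].$$

*Proof.* Introduce an independent copy $X'$ of the inputs, and write
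$$|u|_{X'}^2-3|u|_X^2=2(|u|_{X'}^2-|u|_X^2)-|u|_{X'}^2-|u|_X^2.$$
Symmetrization with Rademacher signs $\varepsilon_i$ bounds the left side of the lemma by
$$2\,\mathrm E\sup_\alpha\Big[2\sum_i\varepsilon_iu_\alpha(x_i)^2-|u_\alpha|_X^2-\Lambda(\alpha)\Big].$$
The map $t\mapsto2t^2$ is $8B$-Lipschitz on $[-2B,2B]$. The contraction principle allows an additive term that does not depend on the signs (Meir and Zhang, 2003). It therefore replaces $2u_\alpha(x_i)^2$ by $8Bu_\alpha(x_i)$. Finally, Jensen's inequality replaces $8B\varepsilon_i$ by $12B\xi_i$, because $12\,\mathrm E|\xi_i|\ge8$. ∎

**Lemma 6.** Let $f$ and the members of $\mathcal G$ be bounded by $B$. Let $f_0\in\mathcal G$, and put
$$W=\mathrm E\sup_{u\in\mathcal G-f_0}\Big[|\langle\xi,u\rangle_X|-\frac{|u|_X^2}{12B}\Big].$$
Then least squares over $\mathcal G$ satisfies
$$n\,\mathrm E\|\hat f-f\|_P^2+\mathrm{df}(\hat f)\lesssim n\|f_0-f\|_P^2+W+1.$$

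*Proof.* Put $u=\hat f-f_0$ and $e=f-f_0$. Optimality gives
$$|u|_X^2\le2\langle\xi+e,u\rangle_X\le2|\langle\xi,u\rangle_X|+\tfrac12|u|_X^2+2|e|_X^2.$$
Hence $\mathrm E|u|_X^2$ and $\mathrm E|\langle\xi,u\rangle_X|$ are $O(W+n\|e\|_P^2)$. Lemma 5 with $\Lambda=0$ gives the same bound for $n\,\mathrm E\|u\|_P^2$. Finally, $\mathrm E|\langle\xi,e\rangle_X|\le1+n\|e\|_P^2$. ∎

*Proof of Proposition 1.* Pass to a uniform $1/n$-net of $\mathcal G_N$, with $M$ elements. Conditionally on the inputs, the Gaussian maximal inequality gives $W\lesssim\log(2M)$. By (F2) and Lemma 6,
$$\mathcal E(\hat f)\lesssim N^{-2\tilde\beta}+\frac{N\log^3n}n\lesssim\varrho_n.\qquad∎$$
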